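# Regret Budgets and Paired Comparisons for Sharp Model Selection in Bandits and RL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online selection among $M$ black-box bandit or reinforcement learning algorithms whose candidate regret bounds may be false. Existing guarantees have two terms: an inflated copy of the best valid bound, and an estimation cost of order $\sqrt T$. We give a master algorithm that improves both. For arbitrary concave candidate bounds and a known horizon, its first term is optimal including the leading constant. This determines the best possible multiplicative factor for every such pool. Its second term is $\tilde O(\sqrt{MN_T}+M)$, where $N_T\le T$ measures how often the deployed policies disagree. Under a margin condition with unknown exponent $\alpha$, this becomes $\tilde O(M^{\frac{1+\alpha}{2+\alpha}}T^{\frac1{2+\alpha}})$, which is optimal up to logarithms. Rates such as $T^{1/3}$ and $\mathrm{polylog}(T)$ therefore survive model selection under a suitable margin, with no gap between the base learners.

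## 1 Introduction

A bandit algorithm performs well when its modelling assumptions fit the environment. These assumptions are hard to check in advance, so it is natural to keep several algorithms and let a master decide which one acts in each round. The master must then tell a learner that is still exploring from one whose model is wrong.

This has two costs. The first is patience: a learner must be allowed to lose some reward before it is set aside, even if rewards are noiseless. The second is estimation, since the learners are compared through noisy rewards.

The estimation cost matters most when the learners are good. Suppose that rewards depend smoothly on one unknown coordinate of the context, and that the best action is rarely close to a tie. A learner that uses the right coordinate can have regret $T^{1/3}$. A master that compares average rewards can only promise $\sqrt T$, although good policies choose the same action on most contexts.

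In this paper we determine the cost of patience exactly. We also show that the estimation cost needs to be paid only where policies disagree.

## 2 Related Work and our Contribution

Our starting point is the work of Pacchiano, Dann, Gentile and Bartlett (2020), henceforth PDGB, which develops the regret balancing idea of Abbasi-Yadkori et al. (2020). Their Theorem 5.1 treats general candidate bounds in terms of random ratios of play counts. For bounds $d_iCn^\beta$, their Theorem 5.4 turns this into

$$
\mathrm{Reg}(T)=\tilde O\Big(\big(M+B^{1-\beta}d_\star^{1/\beta-1}\big)\,d_\star CT^\beta+d_\star^{1/(2\beta)}\sqrt{BT}\Big).\tag{1}
$$

Here $\star$ is a learner whose bound holds, and $B$ counts the learners whose bounds fail.

Later work has refined the first term. The closest result is that of Cutkosky, Das and Purohit (2020). For power-law bounds with exponents in $[1/2,1]$, they give a sufficient condition for a vector of regret targets to be achievable. Cutkosky et al. (2021) obtain worst-case and gap-dependent guarantees with one balancing rule. Pacchiano et al. (2024) dispense with candidate bounds at regret $\tilde O(d_\star M\sqrt T+d_\star^2\sqrt{MT})$, and Afshar et al. (2026) study Bayesian regret. Lower bounds for particular problem classes show that some inflation is necessary (Lattimore, 2015; Marinov and Zimmert, 2021; Zhu and Nowak, 2022). They match upper bounds up to constants or logarithms.

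An estimation cost of order $\sqrt T$ appears in these upper bounds and in those of corralling methods (Agarwal et al., 2017; Pacchiano, Phan et al., 2020). The latter paper proves that it is unavoidable in general. The faster guarantees of Arora et al. (2021), Cutkosky et al. (2020, 2021) and PDGB (Theorem 5.6) require a gap *between learners*. A margin *between actions* does not provide such a gap, because a policy may err on an arbitrarily small set of contexts.

We prove the following.

- **The exact price of selection.** Apart from estimation terms, one can guarantee regret $G_j$ whenever learner $j$ meets its concave bound $R_j$, simultaneously for all $j$, exactly when
$$
\sum_{i=1}^M R_i(n_i)\le\sum_{i=1}^M\frac{n_i}{T}\,G_i\qquad\text{for all integers }n_i\ge0\text{ with }\sum_i n_i=T.\tag{2}
$$
Both directions hold up to a factor arbitrarily close to one, for small failure probability and sublinear targets.
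- **Rates below $\sqrt T$ without learner gaps.** The same algorithm has estimation cost $\tilde O(\sqrt{MN_T}+M)$ and adapts optimally to an unknown margin. Every master that looks only at rewards still pays $\Omega(\sqrt{MT})$, even when all action gaps are $1/2$.

To our knowledge both results are new. For power laws with $\beta\ge1/2$, the order of the first term was already known from the work above.

Several ingredients are borrowed. A bonus proportional to $1/n$ is a form of optimistic initialization and is used by Simchi-Levi et al. (2022). Trading exploration cost against a linear loss appears in Lattimore (2015) and Cutkosky et al. (2020). Pacchiano, Phan et al. (2020) replay past policies. Bounding variance by disagreement is classical in statistics (Tsybakov, 2004), and related ideas are used for known policy classes by Foster et al. (2021) and Narang et al. (2024). Refreshing a reference once per epoch is standard in variance reduction (Johnson and Zhang, 2013).

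### 2.1 Content of the paper

Section 3 fixes the setting and Section 4 describes the algorithm. Section 5 proves a general guarantee and then specializes it. Section 6 gives applications, and Section 7 states the matching lower bounds. Their proofs and the concentration arguments are in the appendices.

## 3 Setup and Assumptions

In round $t$ the master deploys a deterministic policy $\pi^{(t)}\in\Pi$. A context $x_t$ is drawn i.i.d., action $\pi^{(t)}(x_t)$ is played, and a reward in $[0,1]$ is drawn from a fixed distribution that depends on the context and action. Let $v(\pi)$ be the expected reward of $\pi$, and put

$$
\mu^\star=\mathbb E_x\max_{\pi\in\Pi}\mathbb E[r\mid x,\pi(x)],\qquad \Delta(\pi)=\mu^\star-v(\pi),\qquad \mathrm{Reg}(T)=\sum_{t\le T}\Delta(\pi^{(t)}).
$$

PDGB define regret conditionally on the realized contexts. Appendix B transfers our upper bounds to that definition. In episodic RL, a round is an episode with total reward in $[0,1]$, and $\mu^\star$ is the optimal value.

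**Base learners.** There are $M\ge2$ learners. To *advance* a learner is to deploy the policy it proposes and give it the resulting observation. We write $\mathrm{Reg}_i(n)$ for the regret of the first $n$ policies of learner $i$.

The master may also store a deployed policy, evaluate it on a context, or *replay* it without updating any learner. Replays count towards $T$ and towards the regret. Remark 5.5 covers masters without this access.

**Candidate regret bounds.** Learner $i$ has a candidate bound $R_i$. It is *well-specified* at horizon $T$ if $\mathrm{Reg}_i(n)\le R_i(n)$ for every count $n$ it has reached by round $T$, and *misspecified* otherwise. In our general upper bound $R_i$ may be any function, even a random one. The master does not need to know it.

**Disagreement.** Let $\mathrm{dis}(\pi,\pi')=\mathbb P_x(\pi(x)\ne\pi'(x))$. In RL, let it be the probability that an episode run with $\pi$ contains a decision that $\pi'$ would have made differently.

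If all randomness of the environment is drawn in advance, this is in both cases the probability that the two policies produce different trajectories. Hence $\mathrm{dis}$ is symmetric and satisfies the triangle inequality. Define

$$
N_T=\inf_{\pi^\circ}\sum_{t\le T}\mathrm{dis}(\pi^{(t)},\pi^\circ)\le T.
$$

**Problem statement.** We want the smallest regret that can be guaranteed in terms of the bound of a well-specified learner, without knowing which learners are well-specified. Nothing is assumed about the others.

## 4 Regret Budgets and Paired Comparisons

Give each learner a nondecreasing *budget* $b_i:\mathbb N\to\mathbb R_+$. For a horizon $T$, define

$$
\gamma_i(b)=\max_{1\le n\le T}\frac{(R_i(n)-b)_+}{n},\qquad \Phi_j(T)=\sum_{i=1}^M b_i(T)+\sum_{t=1}^T\gamma_j(b_j(t)).\tag{3}
$$

Thus $\gamma_i(b)$ is the least nonnegative slope of a line with intercept $b$ that lies above $R_i$.

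Suppose first that policy values are observed exactly and budgets are constant. Advance the learner that maximizes its total value plus its budget, divided by its number of plays. The index of a well-specified learner $\star$ is always at least $\mu^\star-\gamma_\star(b_\star)$. So a learner with $n$ plays is chosen only if its regret is at most $b_i+n\gamma_\star(b_\star)$. Summing over learners gives regret at most $\Phi_\star(T)+M$.

Adding a common constant to all values does not change this rule. It is therefore enough to estimate differences of values.

To compare $\pi$ and $\pi'$, deploy each once and observe rewards $r$ and $r'$. Let $e,e'\in\{0,1\}$ indicate whether the two policies disagreed in the respective round. Trajectories on which they agree contribute equally to both values. Hence $Z=re-r'e'$ satisfies

$$
|Z|\le1,\qquad \mathbb EZ=v(\pi)-v(\pi'),\qquad \mathbb EZ^2\le\mathbb E[e+e']=2\,\mathrm{dis}(\pi,\pi').\tag{4}
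$$

We compare a small fraction of the new policies with recent ones. The algorithm runs in *steps*, each made of one advance and at most one replay. Epoch $s\ge0$ is the set of steps $E_s=\{2^s,\dots,2^{s+1}-1\}$. Step $k$ produces a comparison $X_k$ and a score $y_k$.

Let $K_i(k)$ be the set of steps before $k$ that advanced learner $i$. Let $m_{i,u}$ be the number of its steps in $E_0\cup\dots\cup E_u$. For parameters $\varepsilon,\delta\in(0,1)$ and a set $A$ of steps, put

$$
p=\frac\varepsilon4,\qquad \ell_k=\ln\frac{12M\log_2^4(2k)}{\delta},\qquad Q(A)=\sum_{l\in A}X_l^2,\qquad w_k(A)=\frac{3\sqrt{\ell_kQ(A)}+2\ell_k}{p}.
$$

The confidence width of learner $i$ at step $k\in E_s$ is

$$
W_i(k)=w_k(K_i(k))+\sum_{u<s}\frac{m_{i,u}}{2^u}\,w_k(E_u).
$$

> **Algorithm 1.** For steps $k=1,2,\dots$, with $k\in E_s$:
>
> 1. Choose a learner maximizing
> $$I_i(k)=\frac{\sum_{l\in K_i(k)}y_l+W_i(k)+b_i(k)}{|K_i(k)|},$$
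> where $I_i(k)=\infty$ if $K_i(k)$ is empty.
> 2. Advance it, and call its policy $\pi_k$. If $k=1$, set $X_1=y_1=0$ and end the step.
> 3. With probability $p$, replay a uniformly random policy $\pi'$ from $(\pi_l)_{l\in E_{s-1}}$. Let $X_k$ be the statistic $Z$ for $(\pi_k,\pi')$, computed from the two rounds of this step. With probability $1-p$, set $X_k=0$.
> 4. Set $y_k=\bar y_{s-1}+X_k/p$, where $\bar y_{s-1}$ is the average score in epoch $s-1$.

## 5 Regret Analysis

We begin with a guarantee for arbitrary budgets and candidate bounds. Throughout, $c$ denotes a universal constant that may change between occurrences.

**Theorem 5.1.** *Let $H=(M+\log_2T)\ell_T/\varepsilon$. With probability at least $1-\delta$, for all $T$ and every learner $\star$ that is well-specified at horizon $T$, Algorithm 1 satisfies*

$$
\mathrm{Reg}(T)\le(1+\varepsilon)\,\Phi_\star(T)+c\min\Big\{\sqrt{HN_T},\ \sqrt{MT\ell_T/\varepsilon}\Big\}+cH.
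$$

The proof shows that scores track values up to a common offset (Lemma 5.2). It then bounds the regret of each learner (Lemma 5.3) and the sum of the widths (Lemma 5.4).

Let $\mathbb E_k$ denote expectation given the earlier steps, the chosen learner and $\pi_k$. Let $\bar v_s$ be the average of $v(\pi_l)$ over $E_s$. By (4),

$$
\mathbb E_kX_k=p\,(v(\pi_k)-\bar v_{s-1})\qquad(k\in E_s,\ s\ge1).
$$

Write $\xi_k=(X_k-\mathbb E_kX_k)/p$ and $\xi(A)=\sum_{k\in A}\xi_k$. Let $D_k$ be the regret of the replay in step $k$, or zero if there is none.

Let $\mathcal G$ be the event that the following hold for all $s$ and all $k\in E_s$:

$$
|\xi(A)|\le w_k(A)\quad\text{for }A\in\{K_1(k),\dots,K_M(k),E_0,\dots,E_{s-1}\},\tag{5}
$$

$$
\sum_{l\le k}X_l^2\le2\sum_{l\le k}\mathbb E_lX_l^2+\ell_1,\qquad \sum_{l\le k}D_l\le2\sum_{l\le k}\mathbb E_lD_l+\ell_1.\tag{6}
$$

Lemma B.2 shows that $\mathbb P(\mathcal G)\ge1-\delta$. We work on $\mathcal G$, fix $T$ and $\star$, and let $k_T\le T$ be the number of steps begun by round $T$.

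**Lemma 5.2 (Common offset).** *There are numbers $o_s$ such that, for all $k\in E_s$ and all $i$, with $n=|K_i(k)|$,*

$$
\Big|\sum_{l\in K_i(k)}y_l-n(\mu^\star+o_s)+\mathrm{Reg}_i(n)\Big|\le W_i(k).
$$

*Proof.* Set $o_0=-v(\pi_1)$ and $o_s=\bar y_{s-1}-\bar v_{s-1}$ for $s\ge1$. Then $y_l=v(\pi_l)+o_u+\xi_l$ for $l\in E_u$. Averaging over $E_u$ gives $o_{u+1}=o_u+2^{-u}\xi(E_u)$. Expressing each earlier offset through $o_s$ and summing, we obtain

$$
\sum_{l\in K_i(k)}y_l=n(\mu^\star+o_s)-\mathrm{Reg}_i(n)+\xi(K_i(k))-\sum_{u<s}\frac{m_{i,u}}{2^u}\,\xi(E_u).
$$

The claim follows from (5). ∎

**Lemma 5.3.** *If learner $i$ is chosen at step $k\le k_T$ and $n=|K_i(k)|$, then*

$$
\mathrm{Reg}_i(n)\le b_i(k)+2W_i(k)+n\,\gamma_\star(b_\star(k)).
$$

*Proof.* The case $n=0$ is trivial. Otherwise all indices are finite, so $n_\star=|K_\star(k)|\ge1$. With $k\in E_s$, Lemma 5.2 gives

$$
I_\star(k)\ge\mu^\star+o_s-\frac{R_\star(n_\star)-b_\star(k)}{n_\star}\ge\mu^\star+o_s-\gamma_\star(b_\star(k)),
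$$

$$
I_i(k)\le\mu^\star+o_s+\frac{b_i(k)+2W_i(k)-\mathrm{Reg}_i(n)}{n}.
$$

Now use $I_i(k)\ge I_\star(k)$. ∎

**Lemma 5.4.** *We have $\sum_iW_i(k_T)\le c\min\{\sqrt{HN_T},\sqrt{MT\ell_T/\varepsilon}\}+cH$.*

*Proof.* Let $k_T\in E_s$, so that $s\le\log_2T$. Write $\ell=\ell_T$ and $Q=\sum_{k\le k_T}X_k^2$. The sets $K_i(k_T)$ are disjoint, and $\sum_im_{i,u}<2^{u+1}$. By the Cauchy–Schwarz inequality,

$$
\sum_iW_i(k_T)\le\frac{3\sqrt\ell}{p}\Big(\sqrt{MQ}+2\sum_{u<s}\sqrt{Q(E_u)}\Big)+\frac{2\ell(M+2s)}{p}.\tag{7}
$$

Fix any policy $\pi^\circ$. For $k\in E_u$ with $u\ge1$, (4) and the triangle inequality give

$$
\mathbb E_kX_k^2\le2p\Big(\mathrm{dis}(\pi_k,\pi^\circ)+2^{1-u}\sum_{l\in E_{u-1}}\mathrm{dis}(\pi_l,\pi^\circ)\Big).
$$

When we sum over $k\le k_T$, each policy has weight one from its own step and at most two from the next epoch. Thus (6) yields $Q\le12pN_T+\ell$. Together with $\sum_{u<s}\sqrt{Q(E_u)}\le\sqrt{sQ}$, this bounds (7) by $c\sqrt{HN_T}+cH$.

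We also have $\mathbb E_kX_k^2\le p$. So (6) gives $Q\le2pT+\ell$ and $Q(E_u)\le4p2^u+\ell$. Hence $\sum_{u<s}\sqrt{Q(E_u)}\le c\sqrt{pT}+s\sqrt\ell$, and (7) is at most $c\sqrt{MT\ell/\varepsilon}+cH$. ∎

*Proof of Theorem 5.1.* Let $S=\sum_{k\le k_T}\Delta(\pi_k)$ be the regret of the advances. Apply Lemma 5.3 at the last step $k_i\le k_T$ of each learner that was advanced, and add one for that step itself.

Both $b_i(k)$ and $W_i(k)$ are nondecreasing in $k$, while $\gamma_\star(b_\star(k))$ is nonincreasing. In particular,

$$
|K_i(k_i)|\,\gamma_\star(b_\star(k_i))\le\sum_{k\in K_i(k_i)}\gamma_\star(b_\star(k)).
$$

Summing over learners gives

$$
S\le\Phi_\star(T)+M+2\sum_iW_i(k_T).\tag{8}
$$

Replays are drawn from the preceding epoch, which is half as long, so $\sum_{k\le k_T}\mathbb E_kD_k\le2pS$. By (6), $\mathrm{Reg}(T)\le(1+4p)S+\ell_1$. Since $4p=\varepsilon$, the theorem follows from (8) and Lemma 5.4. ∎

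**Remark 5.5 (Rewards only).** If policies cannot be stored, omit the replays. Let $X_k=y_k$ be the observed reward, put $p=1$, and use $W_i(k)=w_k(K_i(k))$. Then (5) gives Lemma 5.2 with $o_s=0$, and (8) becomes

$$
\mathrm{Reg}(T)\le\Phi_\star(T)+6\sqrt{MT\ell_T}+5M\ell_T.
$$

The sharp first term thus needs no more access to the learners than the algorithm of PDGB.

### 5.1 Margin-Independent Regret Bounds

We first make (3) explicit for the candidate bounds in (1).

**Theorem 5.6.** *Suppose $R_i(n)\le d_iCn^\beta$ for $n\le T$, with $\beta\in(0,1)$. For any $\lambda_i>0$, the budgets $b_i(t)=(1-\beta)\lambda_iCt^\beta$ give*

$$
\Phi_j(T)\le\Big((1-\beta)\sum_i\lambda_i+d_j^{1/\beta}\lambda_j^{1-1/\beta}\Big)CT^\beta.\tag{9}
$$

*If $d_1\le\dots\le d_M$ and $\lambda_i=d_1i^{-\beta}$, then the first well-specified learner satisfies*

$$
\Phi_\star(T)\le\Big(M^{1-\beta}d_1+(B+1)^{1-\beta}(d_\star/d_1)^{1/\beta-1}d_\star\Big)CT^\beta.
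$$

*Proof.* The tangent to $d_jCn^\beta$ at $n=(\lambda_j/d_j)^{1/\beta}t$ has intercept $b_j(t)$. Its slope, $\beta Cd_j^{1/\beta}\lambda_j^{1-1/\beta}t^{\beta-1}$, therefore bounds $\gamma_j(b_j(t))$. Since $\sum_{t\le T}\beta t^{\beta-1}\le T^\beta$, we get (9). For the second claim, use $(1-\beta)\sum_{i\le M}i^{-\beta}\le M^{1-\beta}$ and $\star\le B+1$. ∎

If $T$ is known, the constant budgets $b_i(T)$ give (9) with its second summand multiplied by $\beta$. Scaling every $\lambda_i$ by $\beta^{-\beta}$ shows that the anytime version is within a factor $\beta^{-\beta}<1.45$ of that bound.

### 5.2 Margin-Dependent Regret Bounds

Let $\alpha\in(0,\infty]$ and $u_0\in(0,1]$. We say that the environment has an *$(\alpha,u_0)$-margin* if some optimal policy $\pi^\star$ satisfies

$$
\mathrm{dis}(\pi,\pi^\star)\le2\big(\Delta(\pi)/u_0\big)^{\alpha/(1+\alpha)}\qquad\text{for all }\pi\in\Pi.\tag{10}
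$$

Exponents at $\alpha=\infty$ are read as limits.

The usual margin assumptions imply (10). In a contextual bandit where $\Pi$ contains the pointwise optimal policy, let $\mathrm{gap}(x)$ be the difference between the two largest mean rewards, which is zero at a tie. Suppose that $\mathbb P(\mathrm{gap}(x)<u)\le(u/u_0)^\alpha$ for all $u>0$. A policy with disagreement $q$ then has $\Delta(\pi)\ge u(q-(u/u_0)^\alpha)$, and taking $u=u_0(q/2)^{1/\alpha}$ gives (10). If every gap is at least $u_0$, then (10) holds with $\alpha=\infty$.

**Theorem 5.7.** *Under an $(\alpha,u_0)$-margin, with probability at least $1-\delta$, for all $T$ and all well-specified $\star$,*

$$
\mathrm{Reg}(T)\le(1+2\varepsilon)\,\Phi_\star(T)+c\,(H/\varepsilon^2)^{\frac{1+\alpha}{2+\alpha}}\,u_0^{-\frac{\alpha}{2+\alpha}}\,T^{\frac1{2+\alpha}}.
$$

*Algorithm 1 uses neither $\alpha$ nor $u_0$.*

*Proof.* We may assume $H\le T$, since otherwise the bound exceeds $T$. Put $\kappa=\alpha/(1+\alpha)$. By (10) and Jensen's inequality,

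$$
N_T\le2T^{1-\kappa}(\mathrm{Reg}(T)/u_0)^\kappa.
$$

Suppose the term $c\sqrt{HN_T}$ of Theorem 5.1 is at most $\varepsilon\,\mathrm{Reg}(T)/3$. Rearranging gives $\mathrm{Reg}(T)\le(1+2\varepsilon)\Phi_\star(T)+cH$, which suffices because $H\le T$.

Otherwise $\mathrm{Reg}(T)^{2-\kappa}\le cH\varepsilon^{-2}u_0^{-\kappa}T^{1-\kappa}$. Raising this to the power $1/(2-\kappa)=(1+\alpha)/(2+\alpha)$ gives the claim. ∎

Table 1 compares these guarantees, and two from the next section, with those of PDGB.

| Candidate bounds | Margin | PDGB | Algorithm 1 |
|---|---|---|---|
| $d_iCn^{1/3}$ | $\alpha=1$ | $(Md_\star+B^{2/3}d_\star^3)CT^{1/3}+d_\star^{3/2}\sqrt{BT}$ | $(M^{2/3}+B^{2/3}d_\star^3)CT^{1/3}$ |
| $d_i\,\mathrm{polylog}(n)$ | $\alpha=\infty$ | at least $\sqrt{MT}$ (Theorem 7.4) | $\sum_id_i$ |
| $d_iC\sqrt n$ | none | $(Md_\star+\sqrt B\,d_\star^2)C\sqrt T$ | $(\sqrt M+\sqrt B\,d_\star^2)C\sqrt T$ |
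| $C\sqrt n+\zeta_in$ | none | $M(\zeta_\star T+C\sqrt T)+BC^2$ | $\zeta_\star T+C\sqrt{MT}$ |

*Table 1. Worst-case regret up to constants and logarithms, for $1=d_1\le\dots\le d_M$, $B\ge1$, $C\ge1$ and fixed $u_0$.*

There is one regime where (1) can be smaller. For $\beta<1/2$ and no margin, its estimation term is below our $\sqrt{MT}$ when $d_\star^{1/\beta}B\ll M$.

## 6 Example Applications

### 6.1 Nonparametric Bandits with an Unknown Relevant Covariate

Consider two actions and contexts in $[0,1]^m$. The mean rewards are Lipschitz functions, with known constant, of one unknown coordinate. That coordinate has a density bounded above and away from zero, and $\mathbb P(\mathrm{gap}(x)<u)\le u/u_0$ for all $u>0$.

Given the right coordinate and a horizon $n$, the ABSE policy of Perchet and Rigollet (2013) has expected regret $O(n^{1/3})$ under these conditions. The doubling trick makes this hold for every $n$. Markov's inequality and a union bound over dyadic $n$ then give regret $O(n^{1/3}\log^2(2n))$ for all $n$, with probability at least $1/2$.

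Following Cutkosky et al. (2020), use $\lceil\log_2(1/\delta)\rceil$ independent copies per coordinate. One copy is then well-specified with probability at least $1-\delta$. With $b_i(t)=(t/M)^{1/3}$, (9) and Theorem 5.7 give

$$
\mathrm{Reg}(T)=\tilde O\big(m^{2/3}T^{1/3}\big)
$$

with probability at least $1-2\delta$. The bound (1) gives only a $\sqrt T$ rate here.

### 6.2 Bandits and MDPs with an Action Gap

Suppose that in every state, each action other than that of $\pi^\star$ has optimal $Q$-value at least $u_0$ below the best one. Since $\Delta(\pi)$ is the expected sum of these gaps along a trajectory of $\pi$, we have $\Delta(\pi)\ge u_0\,\mathrm{dis}(\pi,\pi^\star)$. This is an $(\infty,u_0)$-margin.

For known nondecreasing concave bounds with $R_i(0)=0$, choose $b_i=R_i$. Concavity gives $\gamma_\star(R_\star(t))\le R_\star(t)-R_\star(t-1)$. With $\varepsilon=1/2$, Theorem 5.7 yields

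$$
\mathrm{Reg}(T)\le4\sum_iR_i(T)+\frac{c\,(M+\log_2T)\,\ell_T}{u_0}.
$$

Any pool with polylogarithmic candidate bounds, one of them valid, can therefore be combined with polylogarithmic regret. Learners with such bounds are known for linear bandits (Abbasi-Yadkori et al., 2011) and linear MDPs (He et al., 2021).

### 6.3 Unknown Approximation Error

Let $R_i(n)=C\sqrt n+\zeta_in$, the form used in Theorem 5.5 of PDGB. Then $\gamma_i(b)\le\zeta_i+C^2/(4b)$. The budgets $b_i(t)=C\sqrt{t/(2M)}$ give

$$
\Phi_\star(T)\le\zeta_\star T+C\sqrt{2MT}.
$$

With Remark 5.5, the term linear in $T$ has coefficient exactly one. In PDGB its coefficient is of order $M\sqrt{\ln(M\ln T/\delta)}$.

## 7 Matching Lower Bounds

In this section the master may know $T$, randomize, and deploy any policy it likes. Learners are black boxes whose behavior is part of the instance. A learner reveals its next policy only by being advanced.

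### 7.1 The Selection Term

Let each $R_i$ be deterministic, nondecreasing and concave, with $R_i(0)=0$. A master has *profile* $G\in\mathbb R_+^M$ at level $\delta$ if, for every $j$, it satisfies $\mathbb P(\mathrm{Reg}(T)>G_j)\le\delta$ on every instance where learner $j$ surely meets its bound.

**Lemma 7.1.** *Condition (2) holds if and only if there are constant budgets with $\Phi_j(T)\le G_j$ for all $j$.*

By Theorem 5.1, condition (2) is thus sufficient, up to the factor $1+\varepsilon$ and the estimation term. It is also necessary.

**Theorem 7.2.** *Let $\eta\in(0,1/2]$ and suppose $\chi=1-2\eta-5\sqrt\delta>0$. If a master has profile $G$ at level $\delta$ and $\max_jG_j<\eta T$, then $G/\chi$ satisfies (2). Consequently, some constant budgets give $\Phi_j(T)\le G_j/\chi$ for all $j$. This holds even if the profile is required only on instances whose action gaps are all at least $1/2$.*

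In particular, the best common multiplicative factor for a pool is

$$
\rho_T=\max_{n_1+\dots+n_M=T}\ \frac{\sum_iR_i(n_i)}{\sum_i(n_i/T)\,R_i(T)},
$$

up to the factors $\chi$ and $1+\varepsilon$ and the estimation term. For power laws this has an exact limit.

**Corollary 7.3.** *Fix $M$, $C$, $d_1,\dots,d_M$ and $\beta\in(1/2,1)$, and let $R_i(n)=d_iCn^\beta\wedge n$. Consider the infimum of those $\rho$ for which some master has profile $(\rho R_j(T))_j$ at level $1/T$. As $T\to\infty$, it converges to*

$$
\max_{z\ge0,\ \sum_iz_i=1}\ \frac{\sum_id_iz_i^\beta}{\sum_id_iz_i}.
$$

*Over environments with a fixed $(\alpha,u_0)$-margin, $u_0\le1/2$, the same holds for every $\beta\in(\frac1{2+\alpha},1)$.*

*Proof.* The difference $d_iCn^\beta-R_i(n)$ is bounded, so $\rho_T$ converges to the stated value. Lemma 7.1 gives budgets with $\Phi_j(T)\le\rho_TR_j(T)$. For fixed $\varepsilon$, the estimation term of Theorem 5.1 or 5.7 is $o(T^\beta)$. Letting $\varepsilon\to0$ proves the upper bound.

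Conversely, a profile with $\rho\le\rho_T$ has entries $o(T)$. Theorem 7.2 then forces $\rho\ge(1-o(1))\rho_T$. ∎

For equal coefficients the optimal factor is exactly $M^{1-\beta}$.

### 7.2 The Estimation Term

**Theorem 7.4.** *Let $T\ge M$.*

*(a) For every $N\in[M,T]$ and every master, there is an instance with a zero-regret learner on which $\mathrm{Reg}(T)\ge\sqrt{MN}/40$ with probability at least $1/6$. Every policy proposed by a learner has disagreement at most $N/T$ with $\pi^\star$. For $\alpha<\infty$ and $N=M^{\frac\alpha{2+\alpha}}T^{\frac2{2+\alpha}}$, the instance has an $(\alpha,1/10)$-margin, and the bound equals $M^{\frac{1+\alpha}{2+\alpha}}T^{\frac1{2+\alpha}}/40$.*

*(b) Suppose the master chooses among the learners using only the observed rewards. Then there is an instance with a zero-regret learner and all action gaps equal to $1/2$, on which $\mathrm{Reg}(T)\ge\sqrt{MT}/40$ with probability at least $1/6$.*

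Part (a) matches the estimation terms of Theorems 5.1 and 5.7 up to logarithms. On the instances of part (b), Algorithm 1 with zero budgets and $\varepsilon=1/2$ has regret $O((M+\log T)\ell_T)$. So the fast rates cannot come from a better analysis of a reward-based master.

## 8 Conclusions

A budgeted index attains the exact trade-off (2) for concave candidate bounds. Because the index depends only on differences of values, it can be run on paired comparisons. These remove the $\sqrt T$ cost whenever good policies mostly agree.

The fast rates require access to recent policies, and the exact constant is established for a known horizon. We leave open the exact anytime constant and the extension to adversarial contexts.

## A Proofs of the Lower Bounds

### A.1 Proof of Lemma 7.1

Suppose such budgets exist. Since $R_i(n_i)\le b_i+n_i\gamma_i(b_i)$, summing gives $\sum_iR_i(n_i)\le\sum_i(n_i/T)\Phi_i(T)$. This implies (2).

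Conversely, assume (2). Consider the $MT$ numbers

$$
R_i(n)-R_i(n-1)-G_i/T,\qquad i\in[M],\ n\in[T],
$$

and let $\lambda$ be the $T$-th largest. By concavity, the largest $T$ can be taken to consist of the first $n_i^*$ numbers of each learner $i$, where $\sum_in_i^*=T$.

Learner $i$ alone contributes $T$ numbers that are at least $-G_i/T$. Hence $g_i:=\lambda+G_i/T\ge0$. Define

$$
b_i=R_i(n_i^*)-n_i^*g_i=\max_{0\le n\le T}\big(R_i(n)-ng_i\big)\ge0.
$$

Then $\gamma_i(b_i)\le g_i$, and (2) at $n^*$ gives $\sum_ib_i\le-\lambda T$. Therefore $\Phi_j(T)\le-\lambda T+Tg_j=G_j$. ∎

### A.2 Proof of Theorem 7.2

Fix integers $n_i^*\ge0$ that sum to $T$. Put $z_i=n_i^*/T$ and $F=\sum_iR_i(n_i^*)$. We must show that $\sum_jz_jG_j\ge\chi F$.

**The reference instance.** Contexts are uniform on $[0,1]$, actions are the points of $[0,1]$, and $\Pi$ contains all measurable policies. Action $1$ always pays $1/2$, and every other action pays zero. Define

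$$
A_i(n)=\min\big\{(n-n_i^*)_+/2,\ R_i(n_i^*)\big\}\le R_i(n).
$$

The $n$-th policy of learner $i$ plays action $0$ if $x<2(A_i(n)-A_i(n-1))$, and action $1$ otherwise. So the learner is optimal for $n_i^*$ plays, then loses $R_i(n_i^*)$ at rate $1/2$, and is then optimal again.

Run the master on this instance, and let $n_i$ be the number of times it advances learner $i$. All probabilities below refer to this run. Set

$$
Y=\sum_iA_i(n_i)\le F,\qquad h_j(k)=\frac{R_j(k)-A_j(k)}{k}\ge0,\qquad \Gamma_j=\min\{\eta,h_j(1),\dots,h_j(n_j)\}.
$$

Here $Y$ is the regret paid for advancing the learners. The number $\Gamma_j$ is the largest increase of $\mu^\star$, capped at $\eta$, that is still compatible with the bound of learner $j$.

**A pathwise trade-off.** We claim that

$$
\Gamma_j<\eta\quad\Longrightarrow\quad A_j(n_j)+n_j^*\Gamma_j\ge(1-2\eta)R_j(n_j^*).\tag{11}
$$

Choose $k\le n_j$ with $h_j(k)=\Gamma_j$. Since $A_j$ is nondecreasing, it suffices to bound $A_j(k)+n_j^*h_j(k)$ from below. There are three cases.

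- If $k\le n_j^*$, this quantity equals $n_j^*R_j(k)/k$, which is at least $R_j(n_j^*)$ by concavity.
- If $A_j(k)=R_j(n_j^*)$, the bound follows from $h_j(k)\ge0$.
- Otherwise $0<k-n_j^*<2R_j(n_j^*)$. The quantity equals $R_j(k)-(k-n_j^*)h_j(k)$, which is at least $(1-2\eta)R_j(n_j^*)$.

**Alternative instances.** At most countably many actions are played with positive probability. So there is an action $a^\dagger\in(0,1)$ that is almost surely never played. Almost surely, each deployed policy then uses it only on a null set of contexts.

Fix $j$ and $g\in[0,\eta]$. Change the reward of $a^\dagger$ to $\mathbf 1\{x<2g\}$, so that $\mu^\star=1/2+g$. All action gaps remain at least $1/2$.

Learner $j$ behaves as before until the first play $k$ with $h_j(k)<g$. From that play on it proposes the optimal policy. It surely meets its bound, since before the switch its regret after $n$ plays is $A_j(n)+gn\le R_j(n)$. The other learners are unchanged.

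Couple the two runs through the contexts and the master's randomness. On $\{\Gamma_j\ge g\}$ they coincide almost surely, and the regret in the alternative instance is at least $Y+gT$. The profile assumption gives

$$
\mathbb P(\Gamma_j\ge g,\ Y+gT>G_j)\le\delta.
$$

It follows that, for every fixed $y\ge0$,

$$
\mathbb P(Y\ge y,\ y+T\Gamma_j>G_j)\le\delta.\tag{12}
$$

Indeed, if $y>G_j$, take $g=0$. Otherwise let $g$ decrease to $(G_j-y)/T$, which lies in $[0,\eta)$.

**Averaging.** Let $\theta=\sqrt\delta$. Let $\mathcal B_j$ be the union of the events in (12) over $y\in\{0,\theta F,\dots,\lfloor1/\theta\rfloor\theta F\}$. Then $\mathbb P(\mathcal B_j)\le2\theta$.

Outside $\mathcal B_j$, the choice $y=0$ shows that $\Gamma_j<\eta$. Rounding $Y$ down to the grid shows that $Y+T\Gamma_j\le G_j+\theta F$. Multiplying by $z_j$ and applying (11), we obtain

$$
z_jY-A_j(n_j)+(1-2\eta)R_j(n_j^*)\le z_j(G_j+\theta F)+\mathbf 1_{\mathcal B_j}\big(z_jF+R_j(n_j^*)\big).
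$$

This inequality also holds on $\mathcal B_j$, because $Y\le F$. When we sum over $j$, the first two terms on the left cancel. Taking expectations gives

$$
(1-2\eta)F\le\sum_jz_jG_j+5\theta F,
$$

as required. The statement about budgets follows from Lemma 7.1. ∎

### A.3 Proof of Theorem 7.4

We use the change-of-measure argument of Auer et al. (2002). Contexts are uniform on $[0,1]$.

(a) Put $q=N/T$ and $u=\frac1{10}\sqrt{M/N}$. The actions are $0,1,\dots,M$.

- If $x\ge q$, action $0$ pays one and the others pay zero.
- If $x<q$, action $0$ pays zero. In instance $j$, action $i\ge1$ pays a Bernoulli reward with mean $\frac12+u\mathbf 1\{i=j\}$.

Learner $i$ always plays $i$ on $\{x<q\}$ and $0$ elsewhere. In instance $j$, learner $j$ has zero regret.

Let $\mathbb P_0$ be the law of the run when all Bernoulli means are $1/2$. Put $T_i=\sum_t\mathbb P_x(x<q,\ \pi^{(t)}(x)=i)$. Since $\sum_iT_i\le N$, some $j\ge1$ has $\mathbb E_0T_j\le N/M$. Markov's inequality gives $\mathbb P_0(T_j\le3N/4)\ge1/3$.

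The chain rule and the bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ give

$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_j)\le\tfrac{16}3u^2\,\mathbb E_0T_j\le\tfrac4{75}.
$$

By Pinsker's inequality, the total variation distance is at most $\sqrt{2/75}<1/6$. So in instance $j$, with probability at least $1/6$,

$$
\mathrm{Reg}(T)\ge u(N-T_j)\ge uN/4=\sqrt{MN}/40.
$$

The gap is $u$ on a set of mass $q$ and one elsewhere. For the stated value of $N$ we have $q=(10u)^\alpha$, which gives the margin.

(b) Use two actions with Bernoulli means $3/4$ and $1/4$, and put $u=\frac1{10}\sqrt{M/T}$. Under $\mathbb P_0$, every learner plays the worse action exactly on $\{x<2u\}$. In instance $j$, learner $j$ is optimal instead.

The master then observes an $M$-armed Bernoulli bandit with means $3/4-u$, except for mean $3/4$ at $j$. The calculation in (a) applies with $N=T$ and with $T_j$ equal to the number of rounds given to learner $j$. ∎

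## B Ancillary Technical Lemmas

**Lemma B.1.** *Let $(U_k)$ be adapted, with conditional means $\mathbb E_kU_k$, and fix $\lambda$. Each of the following holds for all $n$ simultaneously with probability at least $1-\delta'$.*

*(a) If $|U_k|\le1$ and $|\lambda|\le1/2$, then $\lambda\sum_{k\le n}(U_k-\mathbb E_kU_k)\le\lambda^2\sum_{k\le n}U_k^2+\ln(1/\delta')$.*

*(b) If $U_k\in[0,1]$, then $\lambda\sum_{k\le n}U_k\le(e^\lambda-1)\sum_{k\le n}\mathbb E_kU_k+\ln(1/\delta')$.*

*Proof.* For (a), use $e^{y-y^2}\le1+y$ for $y\ge-1/2$ (Cesa-Bianchi et al., 2007). It gives

$$
\mathbb E_ke^{\lambda U_k-\lambda^2U_k^2}\le1+\lambda\mathbb E_kU_k\le e^{\lambda\mathbb E_kU_k}.
$$

For (b), convexity gives $\mathbb E_ke^{\lambda U_k}\le\exp((e^\lambda-1)\mathbb E_kU_k)$. In both cases, apply Ville's inequality to the resulting nonnegative supermartingale. ∎

**Lemma B.2.** *The event $\mathcal G$ has probability at least $1-\delta$.*

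*Proof.* Apply Lemma B.1(a) with $\lambda=\pm2^{-j}$, for all $j\ge1$, to two families of sequences:

- $X_k\mathbf 1\{\text{step }k\text{ advances }i\}$ for each $i$, with $\delta'=\delta/(12Mj^2)$;
- $X_k\mathbf 1\{k\in E_u\}$ for each $u\ge0$, with $\delta'=\delta/(12(u+1)^2j^2)$.

These failure probabilities sum to less than $9\delta/12$.

For a set $A$ in (5), choose the smallest $j\ge1$ with $4^j\ge Q(A)/\ell_k$. Since $Q(A)\le k$, we have $j\le\log_2(2k)$. A completed epoch also has $u+1\le\log_2(2k)$. Thus $\ln(1/\delta')\le\ell_k$, and

$$
p\,|\xi(A)|\le2^{-j}Q(A)+2^j\ell_k\le3\sqrt{\ell_kQ(A)}+2\ell_k.
$$

This is (5). The two inequalities in (6) follow from Lemma B.1(b) with $\lambda=1$ and $\delta'=\delta/12$. ∎

**Regret conditional on contexts.** The per-round regret used by PDGB lies in $[0,1]$ and has conditional mean $\Delta(\pi^{(t)})$. Apply Lemma B.1(b) with $\lambda=\pm\varepsilon$ to each learner and to the master. With probability at least $1-\delta$, at all times, each notion of regret is at most $1+\varepsilon$ times the other plus

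$$
h=2\varepsilon^{-1}\ln\big(2(M+1)/\delta\big).
$$

A bound $R_i$ in their sense therefore gives the bound $(1+\varepsilon)R_i+h$ in ours. Using the budgets $(1+\varepsilon)b_i+h$ changes $\Phi_\star$ to $(1+\varepsilon)\Phi_\star+Mh$. Since $Mh\le cH$, Theorems 5.1 and 5.7 hold for their definition with probability at least $1-2\delta$ and an additional factor $(1+\varepsilon)^2$.
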